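\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rad}{Rad}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Noisy Tensor Completion via Hyperbolic Programming:\\ An Exponential Separation from Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barak and Moitra showed that the sum-of-squares relaxations of the tensor nuclear norm need about $n^{3/2}$ observations, and asked whether other norms can do better. We study norms defined by hyperbolic programming, the classical extension of semidefinite programming. Suppose the components of an $n\times n\times n$ tensor come from a known random dictionary of $2^{n^\epsilon}$ rank-one sign tensors. We construct a hyperbolic norm of polynomial degree and dimension whose Rademacher complexity is polynomially small after $n^{O(\epsilon)}$ observations. A semidefinite norm of polynomial size needs $n^{3/2-o(1)}$ observations to achieve this.

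The construction is general, and applies to every incoherent set of atoms, however large. It yields an explicit hyperbolic program of size $N^{O(1)}$ that no semidefinite program of size $2^{N^{0.49}}$ approximates, even within a small polynomial factor. Thus hyperbolic programs are exponentially more expressive than semidefinite programs. These results concern the size of representations, and we do not claim that our polynomials can be evaluated efficiently.
\end{abstract}

\section{Introduction}

In tensor completion we see a few entries of a tensor that is close to a combination of simple \emph{atoms}, and we want to predict the rest. The usual recipe \cite{CRPW} is to choose a norm whose unit ball contains the atoms, and to fit the data with a tensor of small norm. The number of observations needed is controlled by the Rademacher complexity
\[
\Rad_m(\|\cdot\|)=\frac1m\E\sup_{\|X\|\le1}\sum_{j=1}^m z_jX_{\omega_j},
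\]
where the locations $\omega_j$ and the signs $z_j$ are independent and uniform.

For rank-one $n\times n\times n$ atoms, Barak and Moitra \cite{BM} showed that a sum-of-squares norm has vanishing Rademacher complexity once $m\gg n^{3/2}\log^4n$. They connected this quantity to refuting random $3$-XOR, and deduced from \cite{G,Sch} that the exponent $3/2$ does not improve at any constant level of the hierarchy. They asked whether some other tractable norm does better. More broadly, they proposed the hierarchy as a tool for predicting the sample complexity of linear inverse problems.

Among semidefinite programs, such predictions have held up well. Lee, Raghavendra and Steurer \cite{LRS} transferred sum-of-squares lower bounds to general semidefinite relaxations, and recent work proves exponential bounds of this kind \cite{OAI,KL,BI}.

There is a natural class of convex programs beyond this one. A real homogeneous polynomial $h$ is \emph{hyperbolic} in direction $e$ if $h(e)\neq0$ and $t\mapsto h(x+te)$ has only real roots for every real $x$. Its \emph{hyperbolicity cone}
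\[
\Lambda=\{x: h(x+te)\neq0\text{ for all }t>0\}
\]
is closed and convex \cite{Ga}. The determinant gives the positive semidefinite cone, and interior point methods extend from this case to every $h$ \cite{Gu,Re}. Is the larger class more powerful? Or can every small hyperbolic program be approximated by a small semidefinite one?

We show that it is exponentially more powerful, and that Rademacher complexity witnesses the gap.

\subsection{Our Results}

Write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$. We call $\|\cdot\|$ a \emph{hyperbolic norm of size $R$} if its dual unit ball is a linear image of an affine slice of a hyperbolicity cone, where $h$ has degree at most $R$ and at most $R^2$ variables. In that case $\|X\|$ is the value of a hyperbolic program with objective $X$. If $h$ is the determinant of a symmetric $R\times R$ matrix, we call it a \emph{semidefinite norm of size $R$}. The level-$d$ norm of \cite{BM} is a semidefinite norm of size $n^{O(d)}$.

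A set of unit vectors is \emph{$\mu$-incoherent} if distinct members satisfy $|\langle u,v\rangle|\le\mu$. In all statements the dimension is sufficiently large in terms of the fixed constants.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\delta>0$. Let $V\subset\R^N$ be any $\mu$-incoherent set of unit vectors, where $1/N\le\mu\le1/2$, and put
\[
\nu(z)=\max\Big\{\max_{v\in V}|\langle z,v\rangle|,\ \sqrt\mu\,\|z\|_2\Big\}.
\]
There is a hyperbolic norm of size $N^{O_\delta(1)}$ with $\nu(z)\le\|z\|_*\le N^\delta\nu(z)$ for all $z$.
\end{theorem}

The size does not depend on $|V|$, which may be exponential, and $V$ needs no algebraic structure. Taking $V$ to be a dual BCH code gives the separation.

\begin{corollary}\label{cor:sep}
Fix $0<\epsilon<1/2$ and let $N$ be a power of two. There is an explicit hyperbolic norm on $\R^N$ of size $N^{O_\epsilon(1)}$ such that every semidefinite norm satisfying
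\[
\|X\|'\le\|X\|\le N^{\epsilon/3}\|X\|'\qquad\text{for all }X
\]
has size $2^{\Omega(N^{1/2-\epsilon})}$.
\end{corollary}

Next we return to tensors. A \emph{dictionary} is a known list of candidate components.

\begin{theorem}\label{thm:tensor}
Fix $\delta>0$ and let $\log^2n\le k\le n$. Let $\mathcal D$ be a list of $2^k$ tensors $a\otimes b\otimes c$, whose triples $(a,b,c)\in\{\pm1\}^{3n}$ are uniform and $n^3$-wise independent. With probability $1-o(1)$ the following hold, for an absolute constant $c_0>0$.
\begin{enumerate}
\item[(a)] Some hyperbolic norm of size $n^{O_\delta(1)}$ has $\mathcal D$ in its unit ball and satisfies $\Rad_m\le n^\delta\sqrt{k^5/m}$ for every $m$.
\item[(b)] Let $n\le R\le2^{c_0k/\log n}$. Every semidefinite norm of size $R$ with $\mathcal D$ in its unit ball satisfies $\Rad_m\ge c_0/\sqrt{\log n}$ for every $m\le c_0n^{3/2}/\sqrt{\log R}$.
\end{enumerate}
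\end{theorem}

To see what this means for completion, let $T=\sum_j\sigma_jT_j+\Delta$ with $T_j\in\mathcal D$ and $\sum_j|\sigma_j|\le r^*$. Let $X$ minimize the average absolute error on the observed entries, subject to $\|X\|\le r^*$. By symmetrization and contraction \cite{LT}, its expected average error on all entries exceeds the average of $|\Delta|$ by at most $2r^*\Rad_m$. When $k=n^\epsilon$ and $r^*$ is bounded, the hyperbolic norm makes this excess polynomially small with $n^{6\epsilon}$ observations. Limited independence lets the dictionary have a description of polynomial length.

The connection to refutation gives an example with no dictionary. Consider $N$ equations $\prod_{i\in S_j}x_i=z_j$ in unknowns $x\in\{\pm1\}^k$, with uniformly random sets $S_j$. The left-hand sides are $N$ entries of the rank-one tensor $\bigotimes_i(1,x_i)$, and they form a vector $y(x)$. Any norm with every $y(x)$ in its unit ball certifies that at most a $\frac12+\frac{\|z\|_*}{2N}$ fraction of the equations can be satisfied.

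\begin{corollary}\label{cor:xor}
Fix $\epsilon>0$ and let $N=\lceil k^{1+\epsilon}\rceil$. With high probability over the sets $S_j$, there is a hyperbolic norm of size $k^{O_\epsilon(1)}$ that certifies the bound $1/2+k^{-\epsilon/5}$ for a $1-o(1)$ fraction of the right-hand sides $z$. For some $c=c(\epsilon)>0$, the bound certified by any semidefinite norm of size $2^{ck/\log k}$ is at least $1/2+c/\sqrt{\log k}$ on average.
\end{corollary}

We should be clear about two limitations. First, size counts degree and dimension, and not the cost of evaluating $h$. Our polynomials involve sums over all atoms, so we obtain no new polynomial time algorithm. Second, the construction does not cover the set of \emph{all} third-order rank-one sign tensors, since each of these has exponentially many close neighbors. Whether hyperbolic norms beat $n^{3/2}$ for that set remains open.

\subsection{Our approach}

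We first lift $z$ to a positive semidefinite matrix $M$, which plays the role of $zz^T$. Each atom $v$ defines a \emph{wall} $x_v(M)=1$, where $x_v$ is a normalized version of $v^TMv$. The product $\prod_v(1-x_v)$ has only real zeros on lines in the direction $I$, but it has exponentially many factors.

On any one line, few atoms come near their walls. We would like to switch off the others with a polynomial cutoff that is close to $0$ on small complex numbers and close to $1$ on large ones. The maximum principle forbids such a cutoff on a disc, but it exists once a sector is removed. The lift supplies the missing sector, because the numbers $v^TM^\alpha v/\Tr M^\alpha$ stay away from the negative axis when $\alpha<1$.

After the cutoff, inclusion-exclusion can be truncated at polynomial order. We then replace fractional powers by rational functions. This gives a polynomial of degree $d=N^{O(1)}/\eta$ whose roots are within $\eta$ of the real axis. A heat flow makes the roots real while moving them by only $2\eta\sqrt d$, and this tends to zero with $\eta$.

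\subsection{Hyperbolic vs.\ Semidefinite Programs}

In three variables, hyperbolicity cones are slices of the positive semidefinite cone \cite{HV}. The closest earlier work to ours is that of Raghavendra, Ryder, Srivastava and Weitz \cite{RRSW}. They showed by counting that some hyperbolicity cones are not slices of small positive semidefinite cones. Their cones are not explicit, their theorem does not allow projections, and it tolerates only exponentially small error. Oliveira \cite{Ol} gave a conditional bound for explicit cones, also without projections. Such results leave open that a small semidefinite program could approximate any hyperbolic program well enough for every statistical purpose. To our knowledge, Corollary~\ref{cor:sep} is the first result to rule this out.

The new part of our work is the upper bound. Our lower bound follows the strategy of \cite{LRS}, which approximates a positive semidefinite factorization by low-degree squares. The exponentially accurate approximation through a weighted Gram matrix is close to the one in \cite{OAI}. Rank bounds based on bounded independence appear in \cite{BI}, and the use of a planted distribution appears for linear programs in \cite{BCR}. For sum-of-squares lower bounds on dense linear systems, see \cite{KLM}. We include a short proof of the exact statement that we need.

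\subsection*{Organization}

Section~\ref{sec:norms} reduces the upper bounds to the construction of one cone, and Section~\ref{sec:cone} constructs it. Section~\ref{sec:approx} supplies the approximation bounds and proves the upper bounds. Section~\ref{sec:lb} proves the lower bounds and the two corollaries.

\section{From Cones to Norms}\label{sec:norms}

The only property of the atoms that we use is a form of list decodability.

\begin{definition}
A finite set $V$ of unit vectors in $\R^N$ is \emph{$\beta$-spread} if, for each unit vector $u$, at most $N$ members of $V$ satisfy $|\langle u,v\rangle|>\beta$.
\end{definition}

\begin{theorem}\label{thm:cone}
Fix $\delta>0$. Let $V\subset\R^N$ be $\beta$-spread, with $\beta\ge N^{-1/2}$, and let $b\ge\log(N|V|)$. There is a polynomial of degree $N^{O_\delta(1)}$ on symmetric $N\times N$ matrices, hyperbolic in direction $I$, whose cone $\Lambda$ satisfies the following for every $M\succeq0$.
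\begin{enumerate}
\item[(a)] If $v^TMv\le b^2\beta^2\Tr M$ for all $v\in V$, then $M+\frac{\Tr M}{N}I\in\Lambda$.
\item[(b)] If $M\in\Lambda$, then $v^TMv\le N^\delta b^2\beta^2\Tr M$ for all $v\in V$.
\end{enumerate}
\end{theorem}

Applying this to tensor powers of the atoms reduces the effect of the factor $b$.

\begin{lemma}\label{lem:norm}
Fix $\delta>0$ and an integer $\ell\ge1$. Let $V\subset\R^N$ be a set of unit vectors such that $\{v^{\otimes\ell}\}$ is $\beta$-spread in $\R^{N^\ell}$, with $\beta\ge N^{-\ell/2}$. Let $b\ge\log(N^\ell|V|)$ and put
\[
\varrho=(b\beta)^{1/\ell},\qquad \nu_\varrho(z)=\max\Big\{\max_{v\in V}|\langle z,v\rangle|,\ \varrho\|z\|_2\Big\}.
\]
Then some hyperbolic norm of size $N^{O_{\delta,\ell}(1)}$ satisfies $\nu_\varrho(z)\le\|z\|_*\le N^\delta\nu_\varrho(z)$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the cone of Theorem~\ref{thm:cone} for the tensor powers. Let $\mathcal Z$ be the set of $z$ for which there is a matrix $M\in\Lambda$ with $M\succeq0$ and $N^{\ell\delta}\varrho^{2\ell}\Tr M\le1$, such that
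\begin{equation}\label{eq:sos}
1-\frac1{2\ell}+\frac1{2\ell}(x^{\otimes\ell})^TMx^{\otimes\ell}-\langle z,x\rangle
\end{equation}
is a sum of squares of polynomials in $x$. This set is compact, convex and symmetric. Apart from $M\in\Lambda$, its constraints are semidefinite and of polynomial size. A product of hyperbolicity cones is the cone of the product polynomial, so $\mathcal Z$ has a representation of the required size. We take it as the dual unit ball.

Evaluate (\ref{eq:sos}) at $x=\pm v$ and use (b), and then evaluate it at vectors of length $\varrho$. This shows that $\nu_\varrho\le1$ on $\mathcal Z$.

Conversely, suppose $\nu_\varrho(z)\le\epsilon$, where $\epsilon^{2\ell}=N^{-\ell\delta}/6$. Put
\[
M_0=z^{\otimes\ell}(z^{\otimes\ell})^T+2(\epsilon/\varrho)^{2\ell}N^{-\ell}I .
\]
Since $\varrho^{2\ell}N^\ell\ge2$, we have $(v^{\otimes\ell})^TM_0v^{\otimes\ell}\le2\epsilon^{2\ell}\le\varrho^{2\ell}\Tr M_0$. By (a), the matrix $M=M_0+N^{-\ell}(\Tr M_0)I$ lies in $\Lambda$. Its trace is at most $6(\epsilon/\varrho)^{2\ell}$, as required. The univariate polynomial $1-\frac1{2\ell}+\frac{u^{2\ell}}{2\ell}-u$ is nonnegative and hence a sum of squares, so (\ref{eq:sos}) is a sum of squares too. Thus $z\in\mathcal Z$, and $1/\epsilon\le N^\delta$.
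\end{proof}

\section{Using a Cutoff to Build the Cone}\label{sec:cone}

Here we prove Theorem~\ref{thm:cone}, deferring two approximation lemmas to Section~\ref{sec:approx}. By a \emph{line} we mean a family $M=sI+A$, where $A$ is real symmetric with $\Tr A=0$ and $\|A\|_F=1$, and $s$ is complex. Note that $s=\Tr M/N$ is a linear form in $M$. Every real symmetric matrix that is not a multiple of $I$ is a positive multiple of a point on a line.

\subsection{Making the Roots Real}

\begin{lemma}\label{lem:heat}
Let $p$ be a real homogeneous polynomial of degree $d$ with $p(I)\ne0$. Suppose that on every line its roots satisfy $|\Im s|\le\eta$. Then there is a polynomial $h$ of degree $d$, hyperbolic in direction $I$, such that on every line each root of $h$ is within $2\eta\sqrt d$ of a root of $p$, and vice versa.
\end{lemma}

\begin{proof}
Let $\partial$ be the derivative in direction $I$. The quadratic form $q(M)=\Tr M^2-(\Tr M)^2/N$ vanishes at $I$ and equals one on every line. In the spirit of Nuij \cite{Nu}, define
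\[
h=\sum_{j\ge0}\frac{(-\eta^2q/2)^j}{j!}\,\partial^{2j}p .
\]
This is homogeneous of degree $d$, it has $h(I)=p(I)$, and on a line it equals $e^{-\eta^2\partial^2/2}p$.

De Bruijn \cite{dB} proved that if a real polynomial $f$ has its roots in $|\Im s|\le\Delta$, then $f(s+i\lambda)+f(s-i\lambda)$ has its roots in $|\Im s|^2\le\max(\Delta^2-\lambda^2,0)$. Apply this $j$ times with $\lambda=\eta/\sqrt j$. It follows that $\cos(\eta\partial/\sqrt j)^jp$ is real-rooted on each line. Letting $j\to\infty$ shows that $h$ is too, so $h$ is hyperbolic.

Let $s_1,\dots,s_d$ be the roots of $p$ on a line. Then $h(s)/p(I)$ is a symmetric multiaffine polynomial of total degree $d$ in the numbers $s-s_i$. When these all equal $u$, its value is the rescaled Hermite polynomial $\eta^d\mathrm{He}_d(u/\eta)$, whose roots lie in $|u|\le2\eta\sqrt d$. By the Grace--Walsh--Szeg\H o theorem \cite{RS}, any value that such a polynomial takes on points outside a disc is also taken when all its arguments equal one point outside that disc. So $h(s)\ne0$ if $|s-s_i|>2\eta\sqrt d$ for all $i$. The same argument applies to $p=e^{\eta^2\partial^2/2}h$, with the Hermite roots multiplied by $i$.
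\end{proof}

\subsection{The Cutoff}

Fix $\alpha\in(1/2,1)$ with $1/\alpha-1\le\delta/2$, and let $\kappa=\cos(\alpha\pi/2)$. If complex numbers $a_i$ lie in a sector of opening at most $\alpha\pi$, then projecting onto its bisector gives
\begin{equation}\label{eq:sector}
\Big|\sum_ia_i\Big|\ge\kappa\sum_i|a_i|.
\end{equation}
Let $\Sigma=\{w:|\arg w|\le\alpha\pi,\ |w|\le1/\kappa\}$, including $w=0$. All powers are principal powers.

\begin{lemma}\label{lem:cutoff}
There is a constant $C_0=C_0(\alpha)\ge1$ with the following property. For $0<\gamma\le1$ and $b,t\ge1$, there is a real polynomial $\theta$ of degree $(2bt/\gamma)^{O_\alpha(1)}$ such that for $w\in\Sigma$,
\[
|\theta(w)|\le C_0,\qquad |\theta(w)|\le e^{-b}\ \text{ if }|w|\le\gamma,\qquad |\theta(w)-1|\le e^{-t}\ \text{ if }|w|\ge C_0b^2t^2\gamma .
\]
\end{lemma}

We now set the parameters. If $N^\delta b^2\beta^2\ge1$, the determinant proves Theorem~\ref{thm:cone}. So assume otherwise, which gives $b\le\sqrt N$.

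Let $\eta=N^{-K}$, where $K\ge5$ is a constant to be chosen last. We take $N$ large in terms of $\delta$ and $K$. Exponents written $O(1)$ depend on $\alpha$ but \emph{not on $K$}.

Take $\theta$ from Lemma~\ref{lem:cutoff} with $\gamma=\beta^2/\kappa$ and $t=4\log(1/\eta)$. Since $t\le N$, its degree is $N^{O(1)}$. Put $g=2C_0^2\kappa^{-4}t^2b^2\beta^2$. For large $N$,
\begin{equation}\label{eq:g}
2b^2\beta^2\le g\le1,\qquad gN\kappa^2\ge6,\qquad 4gN^{1/\alpha-1}\le N^\delta b^2\beta^2 .
\end{equation}

\subsection{The Walls}

Fix a line. Let $\lambda_i\in[-1,1]$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. The interval $J=[-\lambda_{\max},-\lambda_{\min}]$ contains $0$. Let $\U$ be the set of complex $s$ at distance at least $\eta$ from $J$, together with $s=\infty$, where we interpret $M/s$ as $I$. For $s\notin J$, the matrix $M/s$ has eigenvalues $\zeta_i=1+\lambda_i/s$, and we define
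\[
\tau=\sum_i\zeta_i^\alpha,\qquad w_v=\frac{v^T(M/s)^\alpha v}{\tau},\qquad x_v=\frac{v^T(M/s)v}{g\,\tau^{1/\alpha}} .
\]
The wall of $v$ is the equation $x_v=1$. The number $w_v$ will be the input to the cutoff.

\begin{claim}\label{cl:sector}
These functions are analytic off $J$. For $s\in\U$:
\begin{enumerate}
\item[(a)] $|\zeta_i|\le2/\eta$ and $|\arg\zeta_i|\le\pi-\eta$. Also $\kappa\le|\tau|\le2N/\eta$ and $|\arg\tau|\le\alpha\pi$.
\item[(b)] $w_v\in\Sigma$ and $|x_v|\le\min\{|w_v|/(g\kappa^3),\,N\}$. If $|s|\ge2$, then $|x_v|\le1/2$.
\item[(c)] At most $N^2$ atoms have $|w_v|>\gamma$.
\end{enumerate}
\end{claim}

\begin{proof}
For $s\notin J$, the points $\zeta_i$ lie on a segment that contains $1$ and avoids $0$. Their arguments therefore lie in an interval of length less than $\pi$ that contains $0$. So the $\zeta_i^\alpha$ lie in a sector of opening at most $\alpha\pi$ that contains the positive axis. This sector contains $\tau$ and the numerator of $w_v$. Together with (\ref{eq:sector}), this gives analyticity and the bounds on $\arg\tau$ and $\arg w_v$.

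The upper bounds on $|\zeta_i|$ and $|\tau|$ follow from $|s|\ge\eta$. The lower bound on $|\tau|$ follows from (\ref{eq:sector}) and $\sum_i\zeta_i=N$. The number $|\arg\zeta_i|$ is the angle that the segment from $0$ to $-\lambda_i$ subtends at $s$. If $\Re s$ lies outside this segment, the angle is at most $\pi/2$. Otherwise $|\Im s|\ge\eta$, and the angle is at most $\pi-2\arctan\eta\le\pi-\eta$.

Now let $q_i=|\zeta_i|^\alpha/\sum_j|\zeta_j|^\alpha$ and $\bar w_v=\sum_iq_i\langle u_i,v\rangle^2\le1$. By (\ref{eq:sector}),
\[
\kappa\bar w_v\le|w_v|\le\frac{\bar w_v}\kappa,\qquad |x_v|\le\frac{\sum_iq_i^{1/\alpha}\langle u_i,v\rangle^2}{g\kappa^{1/\alpha}}\le\frac{\bar w_v}{g\kappa^2}.
\]
If $|s|\ge2$, then every $q_i\le3/N$. So (b) follows from (\ref{eq:g}). Finally, if $|w_v|>\gamma$, then $\bar w_v>\beta^2$, and so $|\langle u_i,v\rangle|>\beta$ for some $i$. Each $i$ accounts for at most $N$ atoms.
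\end{proof}

Call $s\in\U$ \emph{safe} if $|1-x_v|\ge\eta^2$ for all $v$. Every $s$ with $|s|\ge2$ is safe. For the other points, write
\[
\sigma(s)=s\tau^{1/\alpha},\qquad G_v(s)=g\sigma(s)-s-v^TAv,\qquad\text{so that}\qquad 1-x_v=\frac{G_v}{g\sigma}.
\]
For $|s|\le3$ we have $|\sigma|\le(\sum_i|s+\lambda_i|^\alpha)^{1/\alpha}\le4N^2$. Hence
\begin{equation}\label{eq:safe}
s\in\U\text{ is safe whenever }|G_v(s)|\ge\eta\text{ for all }v .
\end{equation}

\begin{claim}\label{cl:safe}
Every $s$ with $|\Im s|\ge\eta$ is safe.
\end{claim}

\begin{proof}
By conjugation, assume $\Im s>0$. Each $\arg\zeta_i$ lies in $(-\arg s,\pi-\arg s)$, and therefore so does $(\arg\tau)/\alpha$. Thus $\sigma$ maps the upper half-plane to itself. Also $\sigma(s)/s\to N^{1/\alpha}$ as $s\to\infty$. The Nevanlinna representation of such a map gives $\Im\sigma(s)\ge N^{1/\alpha}\Im s$. So $\Im G_v\ge(gN-1)\Im s\ge\eta$, and (\ref{eq:safe}) applies.
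\end{proof}

\subsection{The Product}

Define $\Psi_v=\theta(w_v)x_v$ and $H=\prod_{v\in V}(1-\Psi_v)$. Put $B=N^4$.

\begin{claim}\label{cl:prod}
Let $s\in\U$. For each $v$, either $|x_v|\le1/(2C_0)$ and $|\Psi_v|\le1/2$, or $|\Psi_v-x_v|\le\eta^3$. Moreover $\sum_v|\Psi_v|\le B$, and hence $|H|\le e^B$. If $s$ is safe, then $|H|\ge\eta^{7B}$.
\end{claim}

\begin{proof}
If $|x_v|\le1/(2C_0)$, then $|\Psi_v|\le1/2$. Otherwise $|w_v|\ge g\kappa^3/(2C_0)=C_0b^2t^2\gamma$, and so $|\Psi_v-x_v|\le N\eta^4\le\eta^3$.

An atom with $|w_v|\le\gamma$ has $|\Psi_v|\le Ne^{-b}\le1/|V|$. There are at most $N^2$ other atoms, and each has $|\Psi_v|\le C_0N$. This bounds the sum.

The factors with $|\Psi_v|\le1/2$ have product at least $e^{-2B}\ge\eta^B$ in modulus. There are at most $2B$ other factors. At a safe point, each has modulus at least $\eta^2-\eta^3\ge\eta^3$.
\end{proof}

\begin{lemma}\label{lem:rational}
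There are real homogeneous polynomials $p,Q$ of the same degree $d\le N^{O(1)}/\eta$ with the following properties. First, $Q(I)\ne0$. Second, on every line $Q$ has no zero in $\U$, and $F=p/Q$ satisfies $|F-H|\le\eta^{30B}$ on $\U$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Take $p$ from Lemma~\ref{lem:rational}. By Claim~\ref{cl:prod}, it does not vanish at safe points. In particular $p(I)\ne0$, and by Claim~\ref{cl:safe} its roots on every line have $|\Im s|\le\eta$. Let $h$ be given by Lemma~\ref{lem:heat}, and let $\Lambda$ be its cone.

Put $\xi=1/(2N)$. Since $\eta\sqrt d\le N^{O(1)}\sqrt\eta$, we can now fix $K$ so that $2\eta\sqrt d\le\xi$. Then $d=N^{O_\delta(1)}$.

Both assertions hold for multiples of $I$. So we may assume that $M=s_0I+A\succeq0$ lies on a line. Then $J\subset(-\infty,s_0]$. Since $\Tr M\ge\|M\|_F\ge1$, we also have $s_0\ge2\xi$. For real $s>s_0$, comparing $\ell_\alpha$ with $\ell_1$ gives
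\begin{equation}\label{eq:sigma}
Ns\le\sigma(s)\le N^{1/\alpha}s .
\end{equation}

\emph{Part (a).} By (\ref{eq:g}), we have $v^TMv\le gNs_0/2$ for all $v$. Since $gN\ge2$, it follows that $s+v^TAv\le gNs/2$ for real $s>s_0$. By (\ref{eq:sigma}), $G_v(s)\ge gNs/2\ge1/N$ for these $s$.

Now suppose $\Re s\ge s_0+\xi$, $|\Im s|\le\eta$ and $|s|\le2$. The function $G_v$ is analytic and $O(N^2)$ on the open disc of radius $\xi$ about $\Re s$. Cauchy's estimate gives $|G_v(s)|\ge1/N-O(N^3\eta)\ge\eta$, so $s$ is safe. Points with $|\Im s|\ge\eta$ or $|s|\ge2$ are safe as well.

Thus $p$ has no root with real part at least $s_0+\xi$, and $h$ has no root beyond $s_0+2\xi\le2s_0$. This says that $M+s_0I\in\Lambda$.

\emph{Part (b).} Suppose $v^TMv>N^\delta b^2\beta^2\Tr M$. By (\ref{eq:g}), $v^TMv>4gN^{1/\alpha}s_0$. By (\ref{eq:sigma}), $x_v>2$ at $s=2s_0$. Claim~\ref{cl:prod} now gives $\Psi_v>1$ at $2s_0$, and $\Psi_v<1$ for large real $s$. Since $\Psi_v$ is real on this ray, $H$ has a real zero $s_1>2s_0$.

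The open disc of radius $\xi$ about $s_1$ lies in $\U$. Suppose $F$ had no zero there. Then $u=B+1-\log|F|$ would be a nonnegative harmonic function on the disc. We have $u(s_1)\ge30B\log(1/\eta)$. The point $s_1+i\xi/2$ is safe, so $u(s_1+i\xi/2)\le9B\log(1/\eta)$. This contradicts Harnack's inequality, which bounds the ratio of these two values by $3$.

So $p$ has a root with real part greater than $s_0+\xi$. Hence $h$ has a root greater than $s_0$, and $M\notin\Lambda$.
\end{proof}

\section{Approximation Bounds}\label{sec:approx}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
We first find an analytic cutoff. For $\Re z\ge0$ and $z\ne0$, let
\[
\Theta(z)=c\int_z^{+\infty}e^{-u-1/u}\,\frac{du}u ,
\]
where $c$ makes the integral over $(0,\infty)$ equal to one. Integrate along the circular arc from $z$ to $|z|$, and then along the real axis. This shows that $\Theta$ is bounded. If $|\arg u|\le\alpha\pi/2$, then $|e^{-u-1/u}|\le e^{-\kappa(|u|+1/|u|)}$. The same path therefore gives
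\[
|\Theta(z)|=O(e^{-\kappa|z|}),\qquad|1-\Theta(z)|=O(e^{-\kappa/|z|})\qquad\text{for }|\arg z|\le\alpha\pi/2 .
\]
Put $f(w)=\Theta\big(C_1b\sqrt{\gamma/(w+\gamma)}\big)$. It is analytic and bounded off $(-\infty,-\gamma]$. For $w\in\Sigma$ we have $|\arg(w+\gamma)|\le\alpha\pi$, and $\kappa|w|\le|w+\gamma|\le|w|+\gamma$ by (\ref{eq:sector}). Choose $C_1$ and then $C_0$ large. Then $f$ satisfies the three required inequalities with their right-hand sides halved.

It remains to approximate $f$ on $\Sigma$ within $e^{-b-t}/2$. Write Cauchy's formula for $f$ on the disc $|\omega|<2/\kappa$, slit along $[-2/\kappa,-\gamma]$. The contour has bounded length, so it is enough to approximate the kernel $1/(\omega-w)$. On the circle, the geometric series does this.

On the slit, let $\omega=-r$ with $\gamma\le r\le2/\kappa$. For $a=1-\alpha$, the Mittag-Leffler function $E(z)=\sum_jz^j/\Gamma(1+aj)$ is bounded by a constant $C_2$ on $|\arg z|\ge a\pi$ \cite[Theorem~1.6]{Po}. Fix $\lambda>0$ with $E(\lambda)\ge2C_2+3$. By Stirling's formula, a Taylor polynomial $E_0$ of degree $O(\gamma^{-1/a})$ is within $1$ of $E$ on $|z|\le\lambda/(\kappa\gamma)$. Thus
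\[
e_r(w)=E_0(-\lambda w/r)/E_0(\lambda)
\]
satisfies $e_r(-r)=1$ and $|e_r|\le1/2$ on $\Sigma$. The polynomial $(1-e_r(w)^j)/(w+r)$ is within $2^{-j}/(\kappa\gamma)$ of $1/(w+r)$ on $\Sigma$. So $j=O(b+t+\log(1/\gamma))$ suffices.

Both $f$ and $\Sigma$ are symmetric under conjugation, so we may take real parts of the coefficients.
\end{proof}

We also need a classical rational approximation to fractional powers. What matters for us is that its degree is only linear in $1/\phi$.

\begin{claim}\label{cl:power}
Fix $a\in(0,1)$. For $0<\epsilon\le\phi\le1/2$, there is a function
\[
r(\zeta)=\sum_j\frac{c_j\zeta}{\zeta+t_j},\qquad c_j,t_j>0,
\]
with $O(\phi^{-1}\log^2(1/\epsilon))$ terms, such that $|r(\zeta)-\zeta^a|\le\epsilon$ whenever $|\zeta|\le1/\epsilon$ and $|\arg\zeta|\le\pi-\phi$.
\end{claim}

\begin{proof}
We have $\zeta^a=\frac{\sin\pi a}\pi\int_{\R}\frac{\zeta e^{au}}{\zeta+e^u}\,du$. On the strip $|\Im u|\le\phi/2$, we have $|\zeta+e^u|\ge\sin(\phi/4)(|\zeta|+|e^u|)$. So the integrand is analytic there and is $O(\epsilon^{-2}e^{-\min(a,1-a)|\Re u|})$. The trapezoidal rule with step $\Delta$ then has error $O(\epsilon^{-2}/(e^{\pi\phi/\Delta}-1))$ \cite[Theorem~5.1]{TW}. Take $\Delta$ to be a small multiple of $\phi/\log(1/\epsilon)$, and keep the nodes with $|u|$ at most a large multiple of $\log(1/\epsilon)$.
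\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Let $\epsilon=\exp(-N^{C})$ for a large constant $C$ that does not depend on $K$. By Claim~\ref{cl:power}, choose $r_1$ for $a=\alpha$ and $\phi=\eta$. Choose $r_2$ for $a=2-1/\alpha$ and $\phi=1-\alpha$. They have $N^{O(1)}/\eta$ and $N^{O(1)}$ terms, respectively. Call their poles $-t_j$ and $-t_j'$. Define rational functions of $M$, homogeneous of degree zero, by
\[
\tilde\tau=\Tr r_1(M/s),\qquad\tilde w_v=\frac{v^Tr_1(M/s)v}{\tilde\tau},\qquad\tilde x_v=\frac{v^T(M/s)v\cdot r_2(\tilde\tau)}{g\tilde\tau^2},\qquad\tilde\Psi_v=\theta(\tilde w_v)\tilde x_v ,
\]
and let
\[
F=\sum_{S\subseteq V,\ |S|\le N^5}(-1)^{|S|}\prod_{v\in S}\tilde\Psi_v .
\]

\emph{The error.} Let $s\in\U$. By Claim~\ref{cl:sector}(a), $|\tilde\tau-\tau|\le N\epsilon$. Hence $|\tilde\tau|\ge\kappa/2$, and $\tilde\tau$ lies in the region where $r_2$ is accurate. It follows that $\tilde w_v$ and $\tilde x_v$ are within $\epsilon\eta^{-O(1)}$ of $w_v$ and $x_v$.

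Since $\theta$ is bounded on $[0,1]$, Bernstein's inequality gives $|\theta'|\le e^{O(\deg\theta)}$ on $|w|\le2/\kappa$. Also $|V|\le e^{\sqrt N}$. So for large $C$ we have $\sum_v|\tilde\Psi_v-\Psi_v|\le e^{-N^5}$. Therefore
\[
|F-H|\le e^{-N^5}e^{B+1}+\sum_{j>N^5}\frac{(B+1)^j}{j!}\le\eta^{30B}.
\]

\emph{The degree.} The point is that all atoms share one denominator. The entries of $r_1(M/s)$ have the common denominator $Q_1=\prod_j\det(M+t_jsI)$. Write $\tilde\tau=P_1/Q_1$. Then every $\tilde w_v$ and $\tilde x_v$ can be written over
\[
Q_2=s\,P_1^2\prod_j(P_1+t_j'Q_1),
\]
which is homogeneous of degree $N^{O(1)}/\eta$. It does not vanish on $\U$ or at $I$, because there the $\zeta_i$ and $\tilde\tau$ avoid $(-\infty,0]$.

The function $F$ is a polynomial of degree at most $d_0=N^5(\deg\theta+1)$ in the $\tilde w_v$ and $\tilde x_v$. Take $Q=Q_2^{d_0}$ and $p=QF$.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:tensor}(a)}

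\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\lceil4/\delta\rceil$ and $\beta^2=2\mu^\ell$. Suppose $j$ of the vectors $v^{\otimes\ell}$ have squared inner product greater than $\beta^2$ with one unit vector. Their Gram matrix has norm at most $1+j\mu^\ell$. So $2j\mu^\ell\le1+j\mu^\ell$, and $j\le\mu^{-\ell}\le N^\ell$. Thus the tensor powers are $\beta$-spread.

Distinct members of $V$ are at distance at least one, so $|V|\le3^N$ and we may take $b=2N$. Then $\sqrt\mu\le\varrho\le N^{\delta/2}\sqrt\mu$. Apply Lemma~\ref{lem:norm} with $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}(a)]
Let $N=n^3$. For a fixed unit vector $u$, the quantity $\langle u,a\otimes b\otimes c\rangle$ is a cubic polynomial in random signs with second moment one. By hypercontractivity \cite{OD}, its $L_k$ norm is at most $k^{3/2}$. So its modulus exceeds $4k^{3/2}$ with probability at most $4^{-k}$. The probability that this happens for at least $N$ members of $\mathcal D$ is at most $2^{kN}4^{-kN}$.

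Take a union bound over an $N^{-1/2}$-net of the sphere, of size at most $(3\sqrt N)^N$. With probability $1-o(1)$, the set $\mathcal D/\sqrt N$ is $\beta$-spread for $\beta=5k^{3/2}/\sqrt N$.

Apply Lemma~\ref{lem:norm} with $\ell=1$, $b=k$ and exponent $\delta/6$, and rescale by $\sqrt N$. The resulting norm has $\mathcal D$ in its unit ball, and
\[
\|Z\|_*\le n^{\delta/2}\Big(\max_{T\in\mathcal D}|\langle Z,T\rangle|+5k^{5/2}\|Z\|_2\Big).
\]
For $Z=\sum_jz_je_{\omega_j}$ we have $m\Rad_m=\E\|Z\|_*$. The maximum has expectation at most $\sqrt{2mk}$, and $\E\|Z\|_2\le\sqrt m$. This proves the bound.
\end{proof}

\section{Semidefinite Lower Bounds}\label{sec:lb}

Write $y^S=\prod_{i\in S}y_i$. The noise operator $T_\rho$ multiplies the Fourier coefficient of $y^S$ by $\rho^{|S|}$. We will use the Lieb--Thirring inequality \cite{Bh}: for $X,Y\succeq0$ and $q\ge1$, we have $\Tr(YXY)^q\le\Tr X^qY^{2q}$.

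\begin{lemma}\label{lem:gram}
Let $1<q\le2$, $0<\rho<1$ and $\lambda=(q-1)/(12\rho^2)$. Let $A$ map $\{\pm1\}^m$ to positive semidefinite matrices. There is a matrix polynomial $P(y)=\sum_SP_Sy^S$ with $P^TP=T_\rho A$, such that the block matrix $\Gamma=(\lambda^{(|S|+|S'|)/2}P_S^TP_{S'})_{S,S'}$ satisfies $\Tr\Gamma^q\le\E_z\Tr A(z)^q$.
\end{lemma}

\begin{proof}
First let $m=1$, and write $A(\pm1)=A_0\pm A_1$. Restrict to the range of $A_0$, so that $F_\pm=A_0\pm\rho A_1\succ0$. Let $X\succ0$ solve $XF_-X=F_+$. Testing this on an eigenvector of $X$ shows that its squared eigenvalues lie between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$. So $L=(X-I)(X+I)^{-1}$ has norm at most $\rho$. With $Y=(I-L)^{-1}F_-(I-L)^{-1}$, we get
\[
F_\pm=(I\pm L)Y(I\pm L),\qquad A_0=Y+LYL,\qquad\rho A_1=YL+LY .
\]
Take $P(y)=Y^{1/2}(I+yL)$. Since $\lambda\rho^2\le1$, Lieb--Thirring gives
\[
\Tr\Gamma^q=\Tr\big(Y^{1/2}(I+\lambda L^2)Y^{1/2}\big)^q\le\Tr Y^q+3\lambda\Tr Y^qL^2 .
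\]

To bound $\E\Tr A^q$ from below, let $q'=q/(q-1)$ and $t=1/(4q'\rho)$. Put $W(z)=(I+ztL)Y^{q-1}(I+ztL)$. Expanding, and dropping traces of products of two positive semidefinite matrices, gives
\[
\E\Tr AW\ge\Tr Y^q+\frac{2t}\rho\Tr Y^qL^2 .
\]
Since $2q't\|L\|\le1/2$, Lieb--Thirring also gives
\[
\E\Tr W^{q'}\le\Tr Y^q\cosh(2q'tL)\le\Tr Y^q+\frac1{4\rho^2}\Tr Y^qL^2 .
\]
Young's inequality states that $\Tr A^q\ge q\Tr AW-(q-1)\Tr W^{q'}$. Hence $\E\Tr A^q\ge\Tr Y^q+\frac{q-1}{4\rho^2}\Tr Y^qL^2$. The last coefficient equals $3\lambda$, which proves the case $m=1$.

For general $m$, apply this to the last coordinate, for each value $z'$ of the others. We obtain matrices $\Gamma'(z')\succeq0$ with $\E\Tr\Gamma'^q\le\E\Tr A^q$. Noise in the last coordinate turns $A$ into $U^T\Gamma'(z')U$, where $U$ stacks $I$ above $\lambda^{-1/2}y_mI$. Apply induction to $\Gamma'$ to get $P'$, and put $P=P'U$. Then $P^TP=T_\rho A$, and $P$ and $P'$ have the same weighted block matrix.
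\end{proof}

\begin{theorem}\label{thm:lb}
There are absolute constants $C,c>0$ with the following property. Let $y$ be a random vector in $\{\pm1\}^m$ with $\sum_{|S|\le4D}(\E y^S)^2\le4$, and let $f$ be a seminorm on $\R^m$. Suppose there are positive semidefinite $R\times R$ matrices with
\begin{equation}\label{eq:fact}
f(z)-\langle z,y\rangle=\Tr A(z)B(y)
\end{equation}
for all $z\in\{\pm1\}^m$ and all $y$ in the support. If $D\ge C\log(2Rm)$, then $\E_zf(z)\ge cm/\sqrt{\log3m}$.
\end{theorem}

\begin{proof}
We may assume $\E f\le m$. By convexity $f(e_i)\le\E f$, so $f\le m^2$ on the cube.

We first rescale the factors, as in \cite{BDP}. Restrict to the span of the ranges of the $B(y)$. Change basis so that a matrix of largest determinant in their convex hull becomes $I$. Optimality gives $\Tr B(y)\le R$. Averaging (\ref{eq:fact}) gives $\Tr A(z)\le2m^2$.

Apply Lemma~\ref{lem:gram} with $q=1+1/\log3m$ and $\lambda=300e$, so that $\rho=\Theta(1/\sqrt{\log3m})$. The principal submatrix of $\Gamma$ indexed by sets of size $j$ has order at most $Rm^j$. By H\"older's inequality, its trace is at most $2m^2(Rm^j)^{1-1/q}\le2m^2Re^j$. Thus
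\[
\sum_{|S|=j}\|P_S\|_F^2\le2m^2R\cdot300^{-j}.
\]

Below, $L_2$ and $L_4$ norms refer to the uniform measure, with the Frobenius norm on matrices. By hypercontractivity, the degree-$j$ part of $P$ has $L_4$ norm at most $\sqrt{2m^2R}\cdot10^{-j}$. Let $\tilde P$ be the part of $P$ of degree at most $D$. Summing over $j$ gives $\|T_\rho A-\tilde P^T\tilde P\|_2\le m^2R\,10^{-D}$. The same bound holds for the projection
\[
\mathcal E=(T_\rho A)^{\le2D}-\tilde P^T\tilde P .
\]

By Cauchy--Schwarz, every polynomial $u$ of degree at most $4D$ satisfies $\E_yu(y)\le2\|u\|_2$. Apply this to $u=\|\mathcal E\|_F^2$, and use hypercontractivity again. We get $\E_y\|\mathcal E(y)\|_F\le\sqrt2\,m^2R(0.3)^D$. Since $\tilde P^T\tilde P\succeq0$,
\[
\E_y\Tr\big((T_\rho A)^{\le2D}(y)\,B(y)\big)\ge-\sqrt2\,m^2R^2(0.3)^D\ge-\rho m/2 .
\]
By (\ref{eq:fact}) and linearity, the left-hand side equals $\E_y(T_\rho f)^{\le2D}(y)-\rho m$. This is at most $2\|f\|_2-\rho m$. So $\|f\|_2\ge\rho m/4$. The Kahane--Khintchine inequality \cite{LT} gives $\|f\|_2=O(\E f)$, which completes the proof.
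\end{proof}

To obtain (\ref{eq:fact}) we use the factorization theorem \cite{GPT}. It implies that for a semidefinite norm of size $R$, there are positive semidefinite matrices of order $R+1$ with
\[
\|Z\|_*-\langle Z,X\rangle=\Tr A_ZB_X\qquad\text{for all }Z\text{ and all }\|X\|\le1 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:tensor}(b)]
Consider a nonconstant character of $\{\pm1\}^{3n}$. Its average over the dictionary has $6n$-th moment at most $(6n/2^k)^{3n}$. By Markov's inequality and a union bound, with probability at least $1-2^{-3n}$ every such average has square at most $24n2^{-k}$. Fix such a dictionary.

Given the locations, let $y=(T_{\omega_j})_{j\le m}$ for a uniformly random $T\in\mathcal D$. Let $f(z)=\|\sum_jz_je_{\omega_j}\|_*$. Take $D=O(\log R)$ large enough for Theorem~\ref{thm:lb}.

The character $y^S$ is constant exactly when the locations in $S$ use each index of each mode an even number of times. The expected number of such sets of size $j$ is at most
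\[
\binom mj(j/n)^{3j/2}\le\big(em\sqrt j/n^{3/2}\big)^j .
\]
If $c_0$ is small, then with probability at least $1/2$ there is no such set with $1\le|S|\le4D$. In that case
\[
\sum_{|S|\le4D}(\E y^S)^2\le1+(m+1)^{4D}\cdot24n2^{-k}\le4,
\]
where we used $\log R\le c_0k/\log n$. Now apply Theorem~\ref{thm:lb} and average over the locations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Let $D=\lfloor N^{1/2-\epsilon}/4\rfloor$. For each polynomial $u$ of degree less than $4D$ over $\mathbb F_N$, form the vector $y=((-1)^{\operatorname{tr}u(x)})_{x\in\mathbb F_N}$. For uniformly random $u$, its coordinates are $4D$-wise independent. By Weil's bound \cite{LN}, two such vectors either agree up to sign or have inner product at most $4D\sqrt N$ in modulus.

Keep one vector from each opposite pair and normalize. Apply Theorem~\ref{thm:main} with $\mu=N^{-\epsilon}$ and $\delta=\epsilon/7$, and rescale by $\sqrt N$. Every $y$ now has norm at most one. There are at most $N^{4D}$ vectors, so $\E_z\max_y|\langle z,y\rangle|=O(N^{3/4})$. Hence $\E_z\|z\|_*=O(N^{1+\delta-\epsilon/2})$.

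The norm $\|\cdot\|'$ also has every $y$ in its unit ball. Its dual satisfies $\E_z\|z\|'_*\le N^{\epsilon/3}\E_z\|z\|_*=O(N^{1-\epsilon/42})$. By Theorem~\ref{thm:lb}, its size must be $2^{\Omega(D)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xor}]
By Hoeffding's inequality and a union bound, the vectors $y(x)/\sqrt N$ are $\mu$-incoherent for $\mu=2\sqrt{k/N}$ with high probability. In the same way, $\max_x|\langle z,y(x)\rangle|\le\mu N$ for a $1-o(1)$ fraction of all $z$. For these $z$, Theorem~\ref{thm:main} with a small $\delta$ gives, after rescaling, $\|z\|_*/N\le N^\delta\sqrt\mu\le k^{-\epsilon/5}$.

Any fixed nonempty collection of the $S_j$ sums to zero over $\mathbb F_2$ with probability $2^{-k}$. So with high probability, $y(x)$ for uniform $x$ is $4D$-wise independent for some $D=\Omega_\epsilon(k/\log k)$. Theorem~\ref{thm:lb} gives the lower bound.
\end{proof}

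\end{document}
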